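\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathsf F}
\newcommand{\B}{\mathsf B}
\newcommand{\Sp}{\mathsf S}
\newcommand{\Q}{\mathsf Q}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{A Near-Cubic Approximation Scheme for\\ Carbon Aware Scheduling with Cloud Outsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge server can lower its emissions by running jobs when electricity is clean, and it can pay to send other jobs to the cloud. Chen, Dabas, Khuller and Rivkin study this tradeoff for $n$ jobs with release times, deadlines and arbitrary precedence constraints. Their model has one preemptive edge server, a piecewise-constant carbon cost with $T$ pieces, and an instantaneous cloud of unlimited capacity. They obtain a fully polynomial-time approximation scheme through Lawler's dynamic program. On an integer horizon of length $H$, the standard analysis of this approach gives a running time of $O((n+T)^7\log^5H/\eps^2)$. We give a deterministic $(1+\eps)$-approximation for the same problem that uses $\tO(n^3/\eps^2+T)$ arithmetic operations, independently of $H$. The improvement carries over to the classical special case of minimizing the weight of late jobs on one machine with release times and preemption. There, rounding Lawler's program gives $O(n^7/\eps^2)$ and we obtain $\tO(n^3/\eps^2)$. Our dynamic program records how far into the deadline order each budget can reach, and it rounds each of two adjacent subproblems to a precision set by the length of the other.
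\end{abstract}

\section{Introduction}

The emissions caused by an hour of computing depend on which hour it is. The operator of an edge server therefore has a reason to hold work until the grid is clean. Deadlines and dependencies limit how long work can wait, and some of it may have to go to the cloud. These decisions interact: sending one job away frees clean time for the others.

{\bf Why does the running time matter?} Chen, Dabas, Khuller and Rivkin~\cite{CDKR} show that the joint problem is NP-hard and admits a fully polynomial-time approximation scheme (FPTAS). The polynomial has high degree, and every change in the carbon cost adds jobs to the instance that must be solved. Their experiments with the underlying exact algorithm go up to $40$ jobs, and they close by asking for fast approximation algorithms.

{\bf Informal Problem Formulation:} Each job either runs on the edge server, at a cost that depends on when it runs, or is outsourced for a fixed fee. We want the cheapest way to meet all timing and precedence constraints. The model is exactly that of~\cite{CDKR}. It is defined in Subsection~\ref{sec:def}, and Subsection~\ref{sec:rel} reviews the known bounds.

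{\bf Problem Motivation:} We ask two questions. Can the carbon forecast be made finer at almost no computational cost? And can the dependence on the number of jobs be brought below what Lawler's 1990 algorithm provides? The answer to both is yes.

\subsection{Problem Definition and Notations}\label{sec:def}

The input has jobs $J=\{1,\dots,n\}$ and a precedence DAG on $J$. We write $i\prec j$ if the DAG has a path from $i$ to $j$, and $i\preceq j$ if $i\prec j$ or $i=j$. Job $j$ has a size $p_j>0$, a release time $r_j$ and a deadline $d_j$ in $[0,H)$, and an outsourcing cost $\kappa_j\geq0$. The carbon cost per unit of processing is a nonnegative step function on $[0,H)$ with $T$ pieces, and is the same for all jobs. All data are rational.

In the \emph{cloud-outsourcing problem}, each job is handled in one of two ways.
\begin{enumerate}
\item It receives $p_j$ units of time between $r_j$ and $d_j$ on a single unit-speed edge server, and we pay the carbon cost of that time. Preemption and idling are free.
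\item It is executed in the cloud at one instant $\theta_j\in[r_j,d_j]$, and we pay $\kappa_j$. Any number of jobs may share an instant.
\end{enumerate}
If $i\prec j$, then $i$ must finish no later than $j$ starts. Let $\OPT$ be the minimum total cost.

Running times count arithmetic operations and comparisons, and $\tO$ hides factors polylogarithmic in $n$, $T$ and $1/\eps$. Logarithms have base $2$. For integers, $(i,k]$ denotes $\{i+1,\dots,k\}$. For a job set $Y$ we write $p(Y)=\sum_{j\in Y}p_j$, and likewise for other job data.

\begin{defn}[Effective windows]
Let $R_j=\max_{i\preceq j}r_i$ and $D_j=\min_{j\preceq k}d_k$. Every feasible schedule executes $j$ within $[R_j,D_j]$. If $R_j>D_j$ for some $j$ we report infeasibility, so assume otherwise. Number the jobs by nondecreasing $D_j$, breaking ties topologically. Then $i\prec j$ implies $i<j$ and $R_i\leq R_j$.
\end{defn}

\begin{defn}[Slots]
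Sort the $2n$ values $R_j,D_j$, keeping repetitions. In a tie, releases precede deadlines, and deadlines appear in job order. The $N=2n-1$ intervals between consecutive values are the \emph{slots} $1,\dots,N$; some may have length zero. The window of job $j$ consists of slots $a_j,\dots,b_j$, where the $a_j$ are distinct and $b_1<\dots<b_n$.

For $\beta\geq0$, let $\capa_t(\beta)$ be the largest amount of time in slot $t$ whose total carbon cost is at most $\beta$.
\end{defn}

We do not cut slots where the carbon cost changes. The value $\capa_t(\beta)$ is attained by taking the cheapest time first, so $\capa_t$ is continuous, nondecreasing and piecewise linear. These functions have $O(n+T)$ breakpoints in total. After sorting, each can be evaluated by binary search.

\subsection{Related Work}\label{sec:rel}

With zero carbon cost and no precedence constraints, the problem is $1|r_j,\mathrm{pmtn}|\sum w_jU_j$, that of minimizing the weight of late jobs. Lawler~\cite{Lawler} solves it in $O(nk^2W^2)$ time, where $k$ is the number of distinct release times and $W$ is the sum of the integer weights; see also~\cite{LS}. Baptiste~\cite{Baptiste} gives an $O(n^4)$ dynamic program for unit weights. Pruhs and Woeginger~\cite{PW} obtain an FPTAS by rounding the weights and calling Lawler's algorithm. Even given a constant-factor estimate of the optimum, each rounded weight can be of order $n/\eps$. Thus $W=O(n^2/\eps)$, and the resulting bound is $O(n^7/\eps^2)$. We know of no better published bound for minimizing late weight with arbitrary windows, sizes and weights.

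The closest work is that of Chen et al.~\cite{CDKR}. They solve the problem without outsourcing exactly, extending work of Penn and Raviv~\cite{PR}. With outsourcing, they assume integer times and represent carbon costs by dummy jobs. This produces a late-jobs instance with $M=O((n+T)\log H)$ jobs and $O(n+T)$ release times. They do not state an exponent; the calculation above gives
\[
O\big(M^5(n+T)^2/\eps^2\big)=O\big((n+T)^7\log^5H/\eps^2\big).
\]

Faster algorithms are known for the late-jobs problem when all jobs are released together. These include the FPTAS of Gens and Levner~\cite{GL} and recent pseudopolynomial algorithms~\cite{BHKS,JSW}. In that case the accepted jobs run consecutively in deadline order, which is no longer true with release times.

\subsection{Key Results}

Our main result strengthens Theorem~2 of~\cite{CDKR}.

\begin{thm}\label{thm:main}
For every $\eps\in(0,1)$, a deterministic algorithm for the cloud-outsourcing problem returns a feasible schedule of cost at most $(1+\eps)\OPT$, or correctly reports infeasibility. It uses
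\[
\tO\big(n^3/\eps^2+T\big)
\]
arithmetic operations, on numbers of polynomial bit length.
\end{thm}

The exponent of $n$ falls from seven to three. The dependence on $T$ becomes additive and near-linear, and the number of operations no longer depends on $H$. The result is new even without carbon costs.

\begin{cor}\label{cor:late}
The problem $1|r_j,\mathrm{pmtn}|\sum w_jU_j$ has an FPTAS with running time $\tO(n^3/\eps^2)$. For nonnegative integer weights it can be solved exactly in time $n^3(1+\OPT)^2\log^{O(1)}(2+n+\OPT)$.
\end{cor}

Up to logarithmic factors, the exact bound replaces the total weight in Lawler's worst-case bound $O(n^3W^2)$ by the weight of the late jobs alone.

Like Lawler and Baptiste, we cut an earliest-deadline-first schedule at times when all more urgent work is finished. A subproblem then has two time endpoints, a position in the deadline order and a budget. The savings come from two ideas.

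First, for two endpoints and a budget we keep only the furthest position in the deadline order that can be reached, together with data for the $O(\log n)$ dyadic intervals around it. So we do not enumerate positions when combining subproblems.

Second, when two adjacent subproblems are combined, the budget of each may be rounded by as much as the \emph{length of the other}. Few combinations then need fine precision. Although the recursion can have linear depth, the errors can be charged to its shorter parts.

We also use standard tools. These are the treatment of precedence through effective windows~\cite{Blazewicz,CDKR}, divide and conquer for knapsack with geometric rounding (see, for example,~\cite{Chan}), and the smaller-half charging argument.

\subsection{Organization of the paper}

Section~\ref{sec:slots} reduces the problem to one with small integer budgets. Section~\ref{sec:dp} presents the dynamic program, proves it correct and bounds its running time. Section~\ref{sec:end} concludes.

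\section{Reduction to a budgeted slot problem}\label{sec:slots}

A \emph{slot solution} consists of a set $X$ of outsourced jobs and a budget $\beta_t\geq0$ for each slot. It must be possible to distribute the work of each $j\notin X$ over slots $a_j,\dots,b_j$ so that slot $t$ receives at most $\capa_t(\beta_t)$ in total. The cost of the solution is $\kappa(X)+\sum_t\beta_t$.

We use two classical facts about one preemptive machine~\cite{Horn}. A job set is feasible exactly when each interval is long enough for the jobs whose windows it contains. In that case earliest-deadline-first (EDF), with any tie-breaking, is feasible. Both facts apply to a machine available on a finite union of intervals, by deleting the unavailable time. For us, EDF runs the released unfinished job of smallest index.

\subsection{Post-processing for precedence constraints}

The placement of cloud jobs in the next proof is taken from~\cite{CDKR}.

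\begin{lem}\label{lem:slots}
The minimum cost of a slot solution is $\OPT$. Any slot solution can be converted in $\tO(n^2+T)$ time into a feasible schedule of no greater cost.
\end{lem}

\begin{proof}
A feasible schedule gives a slot solution of the same cost: let $\beta_t$ be the carbon cost paid in slot $t$.

Conversely, make the cheapest $\capa_t(\beta_t)$ time units of each slot available, and run EDF on $J\setminus X$ with the effective windows. Every such job $j$ finishes at a time $C_j\leq D_j$. If $i\prec j$ are edge jobs, then $R_i\leq R_j$ and $i<j$, so $j$ does not run until $i$ is finished. Execute each $j\in X$ at
\[
\theta_j=\max\big(\{R_j\}\cup\{C_i:i\notin X,\ i\prec j\}\big).
\]
One topological pass computes these times. We have $\theta_j\in[R_j,D_j]$ because $i\prec j$ implies $D_i\leq D_j$. Constraints from an edge job to a cloud job hold by definition. Finally, let $i\in X$ and $i\prec j$. Then $R_i\leq R_j$, and every edge ancestor of $i$ is an ancestor of $j$. So $j$ starts no earlier than $\theta_i$, wherever it runs.
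\end{proof}

\subsection{Estimating the optimum and scaling}

\begin{lem}\label{lem:est}
In $\tO(n^2+T)$ time we can find $\beta^*\leq\OPT$ and a slot solution of cost at most $3n\beta^*$.
\end{lem}

\begin{proof}
Call $\beta\geq 0$ \emph{sufficient} if we get a slot solution by outsourcing all jobs with $\kappa_j\leq\beta$ and giving every slot budget $\beta$. Equivalently,
\begin{equation}\label{eq:hall}
p(\{j:\kappa_j>\beta,\ s\leq a_j,\ b_j\leq t\})\leq\sum_{i=s}^t\capa_i(\beta)
\qquad(1\leq s\leq t\leq N).
\end{equation}
Sufficiency is monotone in $\beta$ and can be tested in $\tO(n^2)$ time. The value $\OPT$ is sufficient, and a sufficient $\beta$ gives cost at most $(n+N)\beta\leq3n\beta$. So it is enough to find the least sufficient value $\beta^*$.

Sort $0$, the $\kappa_j$ and the breakpoints of all the $\capa_t$. The largest of these values is sufficient. Unless $\beta^*=0$, binary search finds consecutive values $\beta'<\beta''$ of which only $\beta''$ is sufficient. On $[\beta',\beta'')$, the system~\eqref{eq:hall} consists of $O(n^2)$ linear inequalities in one variable. Then $\beta^*$ is its least solution in that range, or $\beta''$ if there is none.
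\end{proof}

If $\beta^*=0$ we are done. Otherwise, decrease $\eps$ to $1/\lceil1/\eps\rceil$ and set
\[
\Lambda=\lceil\log n\rceil+2,\qquad
\gamma=\frac{\eps}{8\Lambda},\qquad
\delta=\frac{\gamma}{24\Lambda},\qquad
K=\frac{2N}{\delta}=\tO(n/\eps).
\]
For each guess $\Delta=2^i\beta^*$ with $0\leq i\leq\lceil\log 3n\rceil$, let $\eta=\delta\Delta/N$. In the \emph{scaled instance}, outsourcing $j$ costs $\pi_j=\lceil\kappa_j/\eta\rceil$, and an integer budget $c$ buys capacity $\capa_t(c\eta)$ in slot $t$. We only consider costs up to $K$, so $\pi_j$ can be capped at $K+1$ and found by binary search. A scaled solution of cost $c\leq K$ gives a slot solution of cost at most $c\eta$.

The next section proves the following.

\begin{lem}\label{lem:core}
There is an $\tO(n^3/\eps^2)$-time algorithm that returns a scaled solution of cost at most $K$ or reports failure. If a scaled solution of cost $C$ exists and
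\[
C'=C+\frac{\eps}{8}\Big(C+\frac N\delta\Big)\leq K,
\]
then it returns one of cost at most $C'$.
\end{lem}

\section{Faster approximation with cloud outsourcing}\label{sec:dp}

From now on, budgets are integers in $[0,K]$. A \emph{segment} is a nonempty interval of slots $I=(u,v]$, and its length is $|I|=v-u$. Write
\[
J(I)=\{j:a_j\in I\},\qquad J(I;i,k)=J(I)\cap(i,k],\qquad h(I)=|\{j:b_j<v\}|.
\]
A job $j\in J(I)$ may use the last slot $v$ exactly when $j>h(I)$. The number $h(I)$ depends only on $v$.

An interval $(i,k]\subseteq(0,n]$ of job indices is \emph{dyadic} if $k-i$ is a power of two dividing $i$. Any interval $(h,k]$ is partitioned by the maximal dyadic intervals inside it. There are at most two of each length, hence at most $2\Lambda-2$ in all. Let $M(h,k)$ be the set of their endpoints $h=\mu_0<\dots<\mu_m=k$, with $M(h,h)=\{h\}$. Maximality gives $M(h,\mu_t)=\{\mu_0,\dots,\mu_t\}$.

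\subsection{Budget grids and knapsack tables}

Let $\Gamma$ consist of the numbers $g_0=0$ and $g_{i+1}=\min\{K,\,g_i+1+\fl{\delta g_i}\}$. Then $K\in\Gamma$ and $|\Gamma|=\tO(1/\eps)$. For an integer $s\geq1$, let $\Gamma_s$ consist of $\Gamma$ and all multiples of $2^{\fl{\log s}}$ in $[0,K]$. These grids have three properties.
\begin{itemize}
\item Rounding $c$ up to $\Gamma$ adds at most $\delta c$. Rounding it up to $\Gamma_s$ adds at most $\min\{\delta c,s\}$.
\item The grid $\Gamma_1$ contains every budget, and $\Gamma_1\supseteq\Gamma_2\supseteq\cdots$.
\item Since $|\Gamma_s|\leq|\Gamma|+2K/s$,
\begin{equation}\label{eq:harm}
\sum_{s=1}^N|\Gamma_s|=\tO(n/\eps).
\end{equation}
\end{itemize}

Among jobs that are all waiting for the same slot, deciding which to outsource is a knapsack problem. We tabulate approximate solutions to it.

\begin{lem}\label{lem:knap}
Fix a segment $I$. After $\tO(n/\eps^2)$ preprocessing, for any $i\leq k$ we can compute values $\Q(I,i,k,g)$, $g\in\Gamma$, in total time $\tO(1/\eps^2)$, such that:
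\begin{enumerate}
\item Each value equals $p(J(I;i,k)\setminus Y)$ for some $Y\subseteq J(I;i,k)$ with $\pi(Y)\leq g$.
\item For each $Y\subseteq J(I;i,k)$ with $\fl{(1+\gamma)\pi(Y)}\leq K$, some $g\in\Gamma$ satisfies $g\leq(1+\gamma)\pi(Y)$ and $\Q(I,i,k,g)\leq p(J(I;i,k)\setminus Y)$.
\end{enumerate}
\end{lem}

\begin{proof}
A range with no job has the zero table. For a single job $j$, the value is $p_j$ if $g<\pi_j$ and zero otherwise. To merge two adjacent ranges, minimize the sum of their values over $g_1,g_2\in\Gamma$ with $g_1+g_2\leq g$. A merge takes $\tO(|\Gamma|^2)$ time. We preprocess the $O(n)$ dyadic intervals bottom-up, and answer a request by merging the maximal dyadic intervals of $(i,k]$.

Merging preserves the first property. For the second, follow $Y$ through the merges, rounding its cost up to $\Gamma$ at each leaf and each merge. A leaf-to-root path has at most $3\Lambda$ roundings, and $(1+\delta)^{3\Lambda}\leq e^{\gamma/8}\leq1+\gamma$.
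\end{proof}

\subsection{The dynamic program}

A \emph{plan} for $I$ gives budgets to the slots of $I$ and outsources some jobs of $J(I)$. It also assigns some work of the other jobs of $J(I)$ to slots of $I$, respecting windows and capacities. Its cost is the sum of its slot budgets and outsourcing costs. It \emph{reaches} $k$ if every job of $J(I;0,k)$ is outsourced or fully assigned. We keep three tables, whose entries describe plans of cost at most $c$.

\begin{description}
\item[Front.] $\F(I,c)=(l,q)$ describes a plan that reaches $l$ and assigns $q$ units of job $l+1$. Pairs are ordered lexicographically, and we write $\lambda(I,c)=l$.

Stored pairs are \emph{normal}: either $(l,q)=(n,0)$, or $l+1\in J(I)$ and $0\leq q<p_{l+1}$. To normalize a pair with $l<n$, take the least normal pair that is at least as large. A pair $(n,q)$ is normalized to $(n,0)$. Thus
\begin{equation}\label{eq:normal}
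\text{if $k<n$, $\ \lambda(I,c)\geq k$ and $k+1\notin J(I)$, then $\lambda(I,c)>k$.}
\end{equation}

\item[Backlog.] For dyadic $\nu=(i,k]$, a finite value $\B(I,\nu,c)$ describes a plan that reaches $i$ and leaves that much work unassigned among the non-outsourced jobs of $J(I;i,k)$. We define the value to be $0$ if $\lambda(I,c)\geq k$, and $\infty$ if $\lambda(I,c)<i$. Otherwise $\nu$ contains $\lambda(I,c)+1$, and we call it \emph{active} at $(I,c)$. Only the $O(\log n)$ active values are stored.

\item[Spare capacity.] A \emph{record} $(k,c,y)$ for $I$, with $k\geq h(I)$ and $y\geq0$, describes a plan that reaches $k$ and leaves capacity $y$ unused in the last slot of $I$. Let $\Sp_0(I,k,c)$ be the largest $y$ among records $(k,c',y)$ with $c'\leq c$, or $-\infty$ if there is none. For $h(I)\leq k\leq n$, define
\begin{equation}\label{eq:S}
\Sp(I,k,c)=\max_{\mu\in M(h(I),k)}\ \max_{g\in\Gamma,\ g\leq c}\big(\Sp_0(I,\mu,c-g)-\Q(I,\mu,k,g)\big).
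\end{equation}
We evaluate~\eqref{eq:S} only on request, and remember the answer.
\end{description}

A \emph{split} of $I=(u,v]$ consists of segments $I_1=(u,e]$ and $I_2=(e,v]$ and budgets
\[
c_1\in\Gamma_{|I_2|},\qquad c_2\in\Gamma_{|I_1|},\qquad c_1+c_2\leq K.
\]
We process segments by increasing length. For $I=(u,v]$, with $h=h(I)$, we perform three steps.

\medskip\noindent\textbf{Step 1: records.} If $|I|=1$, create the record $(h,c,\capa_v(c\eta))$ for every $c$. Otherwise use the following rule.
\begin{itemize}
\item \textsc{Prepend}. For each split, and each $\nu=(i,k]$ active at $(I_1,c_1)$ with $i\geq h$, let $y=\Sp(I_2,k,c_2)-\B(I_1,\nu,c_1)$. If $y\geq0$, create the record $(k,c_1+c_2,y)$.
\end{itemize}

\noindent\textbf{Step 2: fronts.} Offer the pair $(0,0)$ at budget $0$, and make the offers below. Normalize all offers, and let $\F(I,c)$ be the largest one made at a budget of at most $c$.
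\begin{itemize}
\item \textsc{Start}. At each budget $c$, offer $(k,\Sp(I,k,c))$ for the largest $k\geq h$ with $\Sp(I,k,c)\geq0$, if there is one.
\item \textsc{Join}. For each split, offer $\min\{\F(I_1,c_1),\F(I_2,c_2)\}$ at budget $c_1+c_2$.
\item \textsc{Feed}. For each split, let $(l,q)=\F(I_1,c_1)$. If $h\leq l<n$ and $\Sp(I_2,l,c_2)\geq0$, offer $(l,\,q+\Sp(I_2,l,c_2))$ at budget $c_1+c_2$.
\end{itemize}

\noindent\textbf{Step 3: backlogs.} For increasing $c$ and each $\nu=(i,k]$ active at $(I,c)$, let $\B(I,\nu,c)$ be the minimum of $\B(I,\nu,c-1)$, when $c>0$, and the following values.
\begin{itemize}
\item \textsc{Sum}. $\B(I_1,\nu,c_1)+\B(I_2,\nu,c_2)$, for each split with $c_1+c_2=c$.
\item \textsc{Lift}. Both $\Q(I,l,k,g)$ and $p_{l+1}-q+\Q(I,l+1,k,g)$, for each $g\in\Gamma$ such that $g\leq c$ and $\nu$ is active at $(I,c-g)$. Here $(l,q)=\F(I,c-g)$.
\end{itemize}

At the end, find the least $c$ with $\lambda((0,N],c)=n$ and return its plan. If there is none, report failure.

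\subsection{Proof of correctness}

We first check that the tables describe real plans.

\begin{lem}\label{lem:sound}
Every record, front and finite backlog describes a plan as stated. If $\Sp(I,k,c)\geq0$, then some plan of cost at most $c$ reaches $k$ with that much unused capacity in the last slot.
\end{lem}

\begin{proof}
We use induction on the order of computation. Plans for adjacent segments share no slots or jobs, so they can be united. Decisions about jobs that an entry does not mention can be dropped without raising the cost. This justifies \textsc{Join}, \textsc{Sum} and the backlogs defined to be zero. The empty plan justifies the offer $(0,0)$.

A job with $a_j=v$ has $b_j\geq v$, and hence $j>h$. This justifies the records for a single slot. Formula~\eqref{eq:S}, \textsc{Prepend}, \textsc{Start} and \textsc{Feed} put work into the unused capacity of slot $v$. In each case the jobs concerned lie in $J(I)$ and have index greater than $h$, so they may use that slot. Normalization passes only over a job that has enough capacity to finish and over indices outside $J(I)$.

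Finally, \textsc{Lift} keeps the plan for the jobs up to $l$. It either discards or keeps the work on $l+1$, and decides the remaining jobs by Lemma~\ref{lem:knap}.
\end{proof}

By construction, $\F$, $\Sp_0$ and $\Sp$ are nondecreasing in the budget, and $\B$ is nonincreasing. So rounding a budget up preserves every bound we prove on an entry. Also, for every split and every dyadic $\nu=(i,k]$,
\begin{equation}\label{eq:sum}
\B(I,\nu,c_1+c_2)\leq\B(I_1,\nu,c_1)+\B(I_2,\nu,c_2).
\end{equation}
Indeed, if the right side is finite, \textsc{Join} gives $\lambda(I,c_1+c_2)\geq i$. Then either the left side is zero or \textsc{Sum} applies.

\begin{lem}\label{lem:lift}
Let $\nu=(i,k]$ be dyadic, $i\leq l<k$ and $\F(I,c)\geq(l,q)$. Let $Y\subseteq J(I;l,k)$. Suppose that either $q=0$, or $l+1\in J(I)\setminus Y$ and $0<q\leq p_{l+1}$. If $c'=c+\fl{(1+\gamma)\pi(Y)}\leq K$, then
\[
\B(I,\nu,c')\leq p(J(I;l,k)\setminus Y)-q .
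\]
\end{lem}

\begin{proof}
The right side is nonnegative, so we may assume $\lambda(I,c')<k$. Then $\nu$ is active at all budgets from $c$ to $c'$. Let $(l',q')=\F(I,c)$.

If $l'=l$ and $q>0$, then $q'\geq q$. Take $g$ from Lemma~\ref{lem:knap} for $Y$ and the range $(l+1,k]$. The second value of \textsc{Lift} at budget $c+g\leq c'$ gives the bound.

Otherwise take $g$ for $Y\cap(l',k]$ and the range $(l',k]$. The first value of \textsc{Lift} at budget $c+g$ is at most $p(J(I;l',k)\setminus Y)$. This suffices, since either $q=0$ or this sum omits $p_{l+1}\geq q$.
\end{proof}

Now fix a scaled solution of cost $C$ with $C'\leq K$, as in Lemma~\ref{lem:core}. Let $X$ be its outsourced set and $x_t$ its integer slot budgets. Fill the slots by EDF, and call the result the \emph{reference schedule}. In this subsection, the work a job receives always refers to this schedule. Let $\rho_j(t)$ be the work of $j$ that remains after slot $t$, with $\rho_j(t)=0$ for $j\in X$.

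Call $I=(u,v]$ \emph{$k$-complete} if $\rho_j(v)=0$ for all $j\in J(I;0,k)$. The EDF rule implies:
\begin{equation}\label{eq:edf}
\text{if a job $j>k$ receives work in slot $e$, then every segment ending at $e$ is $k$-complete.}
\end{equation}
Define
\begin{align*}
\cost_k(I)&=\sum_{t\in I}x_t+\pi(X\cap J(I;0,k)),\\
\omega_k(I)&=\cost_k(I)+|I|/\delta,\\
\Phi_k(I)&=\cost_k(I)+\gamma(1+\log|I|)\,\omega_k(I).
\end{align*}
We will show that a budget of $\Phi_k(I)$ lets the algorithm match the reference schedule on $I$ up to job $k$. Since $1+\log N\leq\Lambda$, we have $\Phi_k(I)\leq2\omega_k(I)$ and $\Phi_k(I)\leq C'\leq K$. Moreover,
\begin{equation}\label{eq:raise}
\Phi_i(I)+(1+\gamma)\,\pi(X\cap J(I;i,k))\leq\Phi_k(I)\qquad(i\leq k).
\end{equation}

The next lemma accounts for the roundings needed to form splits.

\begin{lem}\label{lem:account}
Partition a segment $I$ into segments, called pieces, and fix $k$. Consider integer budgets, initially zero, attached to disjoint unions of pieces. They are changed by three operations.
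\begin{enumerate}
\item A budget is increased by drawing on its own pieces. In total, at most $\Phi_k(P)$ is drawn on any piece $P$.
\item Two budgets are added, and their sets of pieces are united.
\item The budget attached to a union $U$ is rounded up to $\Gamma_{|U'|}$, where $U'$ is a nonempty union of pieces disjoint from $U$. This happens at most $8\Lambda$ times.
\end{enumerate}
Then the sum of the budgets never exceeds $\Phi_k(I)$.
\end{lem}

\begin{proof}
Let $P^*$ be a longest piece, and let $\Omega=\sum_{P\neq P^*}\omega_k(P)$. Both $\cost_k$ and $\omega_k$ are additive over pieces, and $|P|\leq|I|/2$ for $P\neq P^*$. Hence
\[
\sum_P\Phi_k(P)+\gamma\Omega\leq\Phi_k(I).
\]
Since $8\Lambda\cdot3\delta=\gamma$, it suffices to show by induction that each rounding adds at most $3\delta\Omega$. In particular, all budgets then stay at most $K$, so the roundings are defined.

If $U'$ does not contain $P^*$, the rounding adds at most $|U'|\leq\delta\Omega$. Otherwise $U$ does not contain $P^*$. Its budget then consists of draws of at most $2\Omega$ and earlier rounding errors of at most $\gamma\Omega\leq\Omega$. So the rounding adds at most $3\delta\Omega$.
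\end{proof}

\begin{lem}\label{lem:complete}
The following hold for every segment $I=(u,v]$.
\begin{enumerate}
\item[(a)] Suppose $0\leq k\leq n$ and $I$ is $k$-complete. Let $q$ be the work that job $k+1$ receives in $I$ if $k+1\in J(I)$, and let $q=0$ otherwise. Then $\F(I,\fl{\Phi_k(I)})\geq(k,q)$.
\item[(b)] If $\nu=(i,k]$ is dyadic and $I$ is $i$-complete, then $\B(I,\nu,\fl{\Phi_k(I)})\leq\sum_{j\in J(I;i,k)}\rho_j(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $|I|$, and for each segment we prove (a) before (b). Let $h=h(I)$.

\medskip\noindent\textbf{Part (a), when $k<h$.} \textsc{Start} gives $\F((v-1,v],0)\geq(h,0)>(k,q)$, which settles the case $|I|=1$. Suppose $|I|>1$. No job $j\leq k+1$ has $a_j=v$ or receives work in slot $v$. So $I_1=(u,v-1]$ is $k$-complete, with the same $q$. Apply induction to $I_1$, and use \textsc{Join} with budgets $\fl{\Phi_k(I_1)}\in\Gamma_1$ and $0$.

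\medskip\noindent\textbf{Part (a), when $k\geq h$.} We cut $I$ into $O(\log n)$ pieces and assemble them from right to left.

\emph{The pieces.} Let $h=\mu_0<\dots<\mu_m=k$ be the elements of $M(h,k)$. For $0\leq t\leq m$, let $e_t$ be the last slot of $(u,v-1]$ in which a job of $J(I;\mu_t,k+1)$ receives work. If there is none, let $e_t=u$. Then $u\leq e_m\leq\dots\leq e_0\leq v-1$. The pieces are the nonempty sets among
\[
P_{m+1}=(u,e_m],\qquad P_t=(e_t,e_{t-1}]\ \ (1\leq t\leq m),\qquad P_0=(e_0,v-1],\qquad (v-1,v].
\]
Each $P_t$ is shorter than $I$. A nonempty $P_0$ is $h$-complete, because jobs up to $h$ cannot use slot $v$ or later slots. For $t\geq1$, a nonempty $P_t$ is $\mu_{t-1}$-complete by~\eqref{eq:edf}.

Let $z_j$ be the work of $j$ in slot $v$, and write $z(U;i,i')=\sum_{j\in J(U;i,i')}z_j$. A job $j\in J(I;\mu_t,k)\setminus X$ receives no work in $(e_t,v-1]$, and it is finished by the end of slot $v$. Therefore
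\begin{equation}\label{eq:last}
\rho_j(e_t)=z_j\ \text{ if }a_j\leq e_t,\qquad\qquad p_j=z_j\ \text{ if }a_j>e_t.
\end{equation}
Put $y_t=\capa_v(x_v\eta)-z(I;h,\mu_t)\geq0$.

\emph{The invariant.} We build budgets by the operations of Lemma~\ref{lem:account}. After stage $t\in\{0,\dots,m\}$ we will have an index $s\leq t$ and a cut $f$ with $e_s\leq f<v$. We will also have budgets $c_1$ for $U=(e_t,f]$ and $c_2$ for $V=(f,v]$, such that:
\begin{enumerate}
\item[(i)] either $U$ is empty and $c_1=0$, or $\lambda(U,c_1)\geq\mu_t$;
\item[(ii)] $\Sp_0(V,\mu_s,c_2)\geq y_s$;
\item[(iii)] at most $\Phi_{\mu_t}(P)$ has been drawn on each piece $P\subseteq U$, at most $\Phi_{\mu_s}(P)$ on each piece $P\subseteq V$, and nothing on the other pieces.
\end{enumerate}
The part $U$ is needed because the algorithm may get further on some pieces than the reference schedule does. \textsc{Prepend} does not use such pieces, so we carry them along until they merge with a piece to their left.

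We will use the following consequence of (ii). For $s\leq t'\leq m$, raise $c_2$ to
\[
c_2^+=c_2+\fl{(1+\gamma)\pi(X\cap J(V;\mu_s,\mu_{t'}))}.
\]
Since $f\geq e_s$, equation~\eqref{eq:last} gives $p(J(V;\mu_s,\mu_{t'})\setminus X)=z(V;\mu_s,\mu_{t'})$. Also $\mu_s\in M(h,\mu_{t'})$. So~\eqref{eq:S} and Lemma~\ref{lem:knap} give
\begin{equation}\label{eq:query}
\Sp(V,\mu_{t'},c_2^+)\geq y_s-z(V;\mu_s,\mu_{t'}).
\end{equation}
By~\eqref{eq:raise}, the total drawn on each piece $P\subseteq V$ is then at most $\Phi_{\mu_{t'}}(P)$.

\emph{Stage $0$.} Take $s=0$, $f=v-1$ and $c_2=x_v$. The single-slot records give (ii). If $P_0$ is nonempty, take $c_1=\fl{\Phi_h(P_0)}$; then (i) follows from (a) for $P_0$.

\emph{Stage $t\geq1$.} Let $s,f,U,V,c_1,c_2$ come from stage $t-1$. Put $\nu=(\mu_{t-1},\mu_t]$ and $L=P_t\cup U=(e_t,f]$. If $L$ is empty, nothing needs to change, so assume that it is not.

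If $P_t$ is nonempty, (b) for $P_t$ and~\eqref{eq:last} give
\[
\B(P_t,\nu,\fl{\Phi_{\mu_t}(P_t)})\leq z(P_t;\mu_{t-1},\mu_t).
\]
If $U$ is nonempty, (i) lets us apply Lemma~\ref{lem:lift} with $(l,q)=(\mu_{t-1},0)$ and $Y=X\cap J(U;\mu_{t-1},\mu_t)$. Together with~\eqref{eq:last}, it gives
\[
\B(U,\nu,c_1+\fl{(1+\gamma)\pi(Y)})\leq z(U;\mu_{t-1},\mu_t).
\]
If both are nonempty, round these two budgets to form a split of $L$, and apply~\eqref{eq:sum}. In all cases we obtain a budget for $L$. Round it up to $\Gamma_{|V|}$ and call it $c_1$. Then
\[
\B(L,\nu,c_1)\leq z(L;\mu_{t-1},\mu_t),
\]
and by~\eqref{eq:raise}, at most $\Phi_{\mu_t}(P)$ has been drawn on each piece $P\subseteq L$.

If $\lambda(L,c_1)\geq\mu_t$, the invariant holds with $s$, $f$ and $c_2$ unchanged. Otherwise $\nu$ is active at $(L,c_1)$, since its backlog is finite. Raise $c_2$ as in~\eqref{eq:query} with $t'=t$, and round it up to $\Gamma_{|L|}$. We now have a split of $(e_t,v]$, and $\mu_{t-1}\geq h$. So \textsc{Prepend} creates a record $(\mu_t,c_1+c_2,y)$ with
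\[
y\geq y_s-z(V;\mu_s,\mu_t)-z(L;\mu_{t-1},\mu_t)\geq y_t\geq0.
\]
The middle inequality holds because $s\leq t-1$ and $L,V$ are disjoint parts of $I$. The invariant now holds with $s=t$, $f=e_t$ and budgets $0$ and $c_1+c_2$.

\emph{Final stage.} Take $U,V,c_1,c_2$ from stage $m$, and let $L=P_{m+1}\cup U=(u,f]$. Raise $c_2$ as in~\eqref{eq:query} with $t'=m$, so that $\Sp(V,k,c_2)\geq y_m$. By the definition of $e_m$, we have $q=q_1+q_2$, where $q_1$ is done in $P_{m+1}$ and $q_2\leq y_m$ is done in slot $v$. \textsc{Start} gives $\F(V,c_2)\geq(k,q_2)$. If $q_1>0$, then $k+1\notin J(V)$ and~\eqref{eq:normal} applies. So in either case
\begin{equation}\label{eq:V}
\F(V,c_2)\geq(k,q).
\end{equation}
If $L$ is empty, then $V=I$ and this is the required front.

Otherwise we first obtain a budget $c_1$ with $\F(L,c_1)\geq(k,q_1)$. If $P_{m+1}$ is empty, then $q_1=0$ and (i) provides it. If $P_{m+1}$ is nonempty, then $k+1\in J(P_{m+1})$, and (a) for this piece gives a front of at least $(k,q_1)$ at budget $\fl{\Phi_k(P_{m+1})}$. If $U$ is also nonempty, its front has first coordinate greater than $k$, by (i) and~\eqref{eq:normal}. We then round both budgets and use \textsc{Join}.

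Now round $c_1$ and $c_2$ to form a split of $I$ into $L$ and $V$. If $\lambda(L,c_1)=k<n$, then \textsc{Feed} gives a front of at least $(k,q_1+y_m)\geq(k,q)$. Otherwise $\lambda(L,c_1)>k$, or $k=n$ and $q=0$. Then $\F(L,c_1)\geq(k,q)$, and \textsc{Join} with~\eqref{eq:V} gives the required front.

Each of stages $1,\dots,m$ and the final stage uses at most four roundings, and $4(m+1)\leq8\Lambda$. At most $\Phi_k(P)$ is drawn on any piece $P$. By Lemma~\ref{lem:account}, every budget used above is at most $\Phi_k(I)\leq K$. This proves (a).

\medskip\noindent\textbf{Part (b).} Suppose first that no job of $J(I;i,k)$ receives work in $I$. Part (a) gives $\F(I,\fl{\Phi_i(I)})\geq(i,0)$. Lemma~\ref{lem:lift} with $Y=X\cap J(I;i,k)$ and inequality~\eqref{eq:raise} prove the claim.

Otherwise let $j$ be the largest index in $J(I;i,k)$ that receives work in $I$. Let $e$ be the last slot of $I$ in which it does. By~\eqref{eq:edf}, $(u,e]$ is $(j-1)$-complete.

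If $e=v$, part (a) gives $\F(I,\fl{\Phi_{j-1}(I)})\geq(j-1,\,p_j-\rho_j(v))$. Apply Lemma~\ref{lem:lift} with $Y=X\cap J(I;j-1,k)$, and then~\eqref{eq:raise}. The resulting bound is the claimed sum, since no job of $J(I;j,k)$ has received any work.

If $e<v$, both $I_1=(u,e]$ and $I_2=(e,v]$ are $i$-complete. No job of $J(I_1;i,k)$ receives work in $I_2$. Indeed, those below $j$ have no work left, $j$ is not served in $I_2$, and those above $j$ are not served in $I$ at all. So the sums in (b) for $I_1$ and $I_2$ add up to the sum for $I$. Apply induction to both segments, round the two budgets to form a split, and use~\eqref{eq:sum}. Lemma~\ref{lem:account}, with pieces $I_1$ and $I_2$, bounds the total budget by $\Phi_k(I)$.
\end{proof}

\subsection{Implementation in near-cubic time}

\begin{lem}\label{lem:time}
The dynamic program runs in $\tO(n^3/\eps^2)$ time.
\end{lem}

\begin{proof}
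\emph{Splits.} A split is determined by its cut $e$, the pair $(|I_2|,c_1)$ and the pair $(|I_1|,c_2)$. By~\eqref{eq:harm}, the number of splits over all segments is at most
\[
N\Big(\sum_{s=1}^N|\Gamma_s|\Big)^2=\tO(n^3/\eps^2).
\]
Each split needs $O(\log n)$ table accesses and creates $O(\log n)$ records. We sort the records of each segment by $k$ and budget, and take prefix maxima. A value of $\Sp_0$ is then found by binary search. Single slots add $O(NK)$ records.

\emph{Knapsack tables.} A segment $I$ needs two kinds of ranges. Formula~\eqref{eq:S} uses $(\mu,k]$ with $\mu\in M(h(I),k)$. \textsc{Lift} uses $(l,k]$ and $(l+1,k]$, where $k$ ends a dyadic interval containing $l+1$. These are $O(n\log n)$ ranges, so Lemma~\ref{lem:knap} provides them in $\tO(n/\eps^2)$ time per segment.

\emph{Evaluations of $\Sp$.} One evaluation of~\eqref{eq:S} takes $\tO(1/\eps)$ time. We claim that each segment $(e,v]$ receives only $\tO(n/\eps)$ distinct requests.

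A request from \textsc{Prepend} or \textsc{Feed} comes from a split with $I_2=(e,v]$ and $\lambda(I_1,c_1)<n$. By normality, $j=\lambda(I_1,c_1)+1$ is a job of $J(I_1)$, so $|I_1|\geq e-a_j+1\geq1$. The requested budget therefore lies in $\Gamma_{|I_1|}\subseteq\Gamma_{e-a_j+1}$. The requested index is $j-1$ or the right end of a dyadic interval containing $j$. The $a_j$ are distinct, so by~\eqref{eq:harm} the number of such requests is
\[
O(\log n)\sum_{j:\,a_j\leq e}|\Gamma_{e-a_j+1}|=\tO(n/\eps).
\]

For \textsc{Start}, use binary search to find, for each $k$, the least $c$ with $\Sp(I,k,c)\geq0$. A sweep then gives the largest eligible $k$ for each $c$, and one more request gives the offered value. This makes $O(n\log K+K)$ requests and proves the claim. Answers are kept in a balanced search tree, so a repeated request takes logarithmic time.

\emph{Remaining work.} \textsc{Lift} examines $O(K|\Gamma|\log n)=\tO(n/\eps^2)$ values per segment. There are $O(n^2)$ segments, so all the work above is within the stated bound.

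Each entry keeps pointers to the entries that produced it, and an entry inherited from a smaller budget copies them. The derivation of the final plan has fewer than $N$ splits and uses $O(1)$ entries for each segment in it. Each of its $O(n)$ knapsack entries expands in $O(n)$ time. So the outsourced set and the slot budgets are recovered in $\tO(n^2)$ time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
By Lemma~\ref{lem:sound}, any returned plan is a scaled solution. If a solution of cost $C$ with $C'\leq K$ exists, then $(0,N]$ is $n$-complete for it. Lemma~\ref{lem:complete}(a) gives $\lambda((0,N],c)=n$ for some $c\leq\Phi_n((0,N])\leq C'$. The running time is given by Lemma~\ref{lem:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The effective windows, the slots and $\beta^*$ are computed in $\tO(n^2+T)$ time. If $\beta^*=0$, Lemma~\ref{lem:est} gives a slot solution of cost zero. Otherwise run the dynamic program for each of the $O(\log n)$ guesses, and keep the cheapest slot solution found. In either case, convert the solution by Lemma~\ref{lem:slots}.

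When $\beta^*>0$, some guess satisfies $\OPT\leq\Delta\leq2\OPT$. For this guess, $Z=\OPT/\eta$ lies in $[N/(2\delta),N/\delta]$. Rounding up the costs of an optimal slot solution gives a scaled solution of cost $C\leq Z+n+N\leq(1+4\delta)Z$. Hence $C+N/\delta\leq4Z$, and
\[
C'\leq(1+4\delta)Z+\frac{\eps}{2}Z\leq(1+\eps)Z\leq K.
\]
Lemma~\ref{lem:core} therefore gives a slot solution of cost at most $\eta C'\leq(1+\eps)\OPT$.

Every amount of work in the tables is a signed sum of polynomially many sizes $p_j$ and capacities $\capa_t(c\eta)$. So all numbers have polynomial bit length.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:late}]
Jobs with $d_j<r_j$ are always late and can be set aside. For the others, take zero carbon cost, no precedence constraints and $\kappa_j=w_j$. The outsourced jobs are run at the end of the schedule. For integer weights, first use $\eps=1/2$ to obtain a value $w\in[\OPT,\frac32\OPT]$, and then use $\eps=1/(w+2)$. The second answer is an integer less than $\OPT+1$, so it is optimal.
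\end{proof}

\section{Conclusions}\label{sec:end}

We showed that the cloud-outsourcing problem, with one preemptive edge server and an instantaneous cloud, can be approximated within $1+\eps$ using $\tO(n^3/\eps^2+T)$ operations. The same algorithm gives a faster FPTAS for minimizing the weight of late jobs with release times and preemption. The result is a worst-case bound: we have not implemented the algorithm or optimized its logarithmic factors. The cubic term comes from trying every cut of every segment, and it remains open whether a subcubic scheme exists.

\end{document}
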